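\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mesh}{\mathcal T}
\newcommand{\disc}{\mathcal B}
\newcommand{\diss}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\boldsymbol n}
\newcommand{\GG}{\boldsymbol G}
\newcommand{\qq}{\boldsymbol q}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title[Homogeneous multigrid with rough coefficients]{Homogeneous multigrid for hybrid discretizations can fail for bounded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
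\subjclass[2020]{65F08, 65N30, 65N55}

\begin{abstract}
We show that the regularity-free theory of conforming multigrid has no counterpart for V-cycles that rediscretize a hybrid method on every level. We work on uniform triangulations of the square. For every $\gamma<2$ there is a scalar diffusion coefficient, bounded above and away from zero, for which the V-cycle with any sufficiently large fixed number of smoothing steps has a condition number that is not $O(h^{-\gamma})$. For the variable V-cycle with doubling, the same holds for every $\gamma<4/3$ and any number of steps on the finest level. The result covers HHO, HDG and hybridized mixed methods of any fixed degree, the standard symmetric smoothers, and all stable local injection operators that preserve constants. In the other direction, the V-cycle with sufficiently many smoothing steps is a uniform preconditioner for every positive continuous coefficient, provided that the degree is at least one, the coefficient is averaged over the cells, and the injection is bounded and preserves linear finite elements.
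\\[1ex]\noindent\textsc{Keywords.} Homogeneous multigrid, non-inherited forms, hybrid high-order methods, rough coefficients.
\end{abstract}

\maketitle

\section{Introduction}

In this work we ask whether geometric multigrid for hybrid discretizations remains a good preconditioner when the diffusion coefficient is only known to lie between two positive constants. We show that in general it does not.

Hybrid methods include the hybridized Raviart--Thomas (RT-H) and Brezzi--Douglas--Marini (BDM-H) methods, hybridizable discontinuous Galerkin (HDG) methods \cite{CGL}, and hybrid high-order (HHO) methods \cite{DD}. After static condensation, their unknowns live on the mesh skeleton. A multigrid method for the condensed system is called \emph{homogeneous} if it uses the same scheme on every level and links the levels by skeletal injection operators. Such methods were developed for HDG in \cite{LRK1,LRK2} and for HHO in \cite{DHM}. Di Pietro, Dong, Kanschat, Matalon and Rupp \cite{DDKMR} gave a common analysis for the Poisson problem. They proved uniform bounds for the V-cycle with sufficiently many smoothing steps under $H^2$ regularity, and for the variable V-cycle under $H^{1+\alpha}$ regularity with $\alpha>1/2$. Badia and Manyer \cite{BM} treat agglomerated polytopal meshes under $H^2$ regularity.

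The main difficulty is that the coarse bilinear forms are not inherited from the fine one. The classical theory for this situation \cite{BPX,Br99,Br04,DGTZ} rests on a positive amount of elliptic regularity. For conforming elements with inherited forms, that hypothesis was removed in 1991 by Bramble, Pasciak, Wang and Xu \cite{BPWX}. Their argument bounds the condition number by $C|\log h|$ for every measurable coefficient, and $C$ depends on the coefficient only through its contrast. Regularity is also unnecessary for hybrid methods preconditioned through conforming auxiliary spaces \cite{LX}. One may therefore suspect that its presence in the homogeneous theory is an artifact of the proofs.

Starting from the framework of \cite{DDKMR}, we prove two results on uniform triangulations of the square.
\begin{itemize}[leftmargin=*]
\item \emph{Boundedness of the coefficient is not enough} (Theorem~\ref{TH:neg}). For every $\gamma<2$, a single coefficient of finite contrast makes the condition number exceed every multiple of $h^{-\gamma}$, for all sufficiently large numbers of smoothing steps. The matrix without any preconditioner has condition number $O(h^{-2})$. The variable V-cycle with doubling, which is the usual remedy for low regularity, fails in the same way for $\gamma<4/3$, even with one step on the finest level. No injection operator with the usual stability and approximation properties avoids this.
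\item \emph{Continuity is enough} (Theorem~\ref{TH:pos}). For degree $p\ge1$, cell-averaged coefficients, the injections of \cite{DDKMR} and sufficiently many smoothing steps, the V-cycle is a uniform preconditioner for every positive continuous coefficient. No modulus of continuity is required, so the problem need not have $H^{1+\alpha}$ regularity for any $\alpha>0$.
\end{itemize}

The failure has a simple mechanism. A skeletal method has no vertex unknowns. Hence a checkerboard whose conducting squares are joined by small bridges at their corners is a barrier on the mesh of the checkerboard, although it conducts on much finer meshes. We place such barriers along a snowflake curve, at geometrically decreasing distances from it. When one barrier begins to conduct, the smoother moves the jump that it carried to the next one. A coarse correction therefore reaches the finest level with a sharp jump across a curve whose dimension can be close to two.

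The closest negative results known to us concern additive methods or a single smoothing step. Oswald \cite{Os97,Os08} related additive nonconforming preconditioners to the growth of iterated injections, which depends on the mesh. Wong \cite{Wong} shows that the V(1,1)-cycle can diverge for a cell-centred scheme with a discontinuous coefficient. In our example the meshes and the coefficient are fixed, and neither more smoothing nor a better injection helps. The role of corners in the conductivity of checkerboards is classical \cite{Ke}. Smoothing with level-dependent forms resembles a parabolic equation with time-dependent coefficients, for which maximal regularity can fail \cite{Fa,BMV}. Here, however, all forms must come from one time-independent coefficient. The use of Carleson measures in the positive result is modelled on elliptic perturbation theory \cite{FKP}.

Sections~\ref{SEC:pb} and~\ref{SEC:methods} fix the notation and the assumptions. Section~\ref{SEC:mg} describes the algorithm and states the two theorems, which are proved in Sections~\ref{SEC:neg} and~\ref{SEC:pos}. Section~\ref{SEC:ver} verifies the assumptions for the usual methods, injections and smoothers.

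\section{Problem formulation and notation}\label{SEC:pb}

On $\Omega=(0,1)^2$ we consider $-\nabla\cdot(\kappa\nabla u)=f$ with $u=0$ on $\partial\Omega$. The scalar coefficient $\kappa$ is measurable and satisfies
\begin{equation}\label{EQ:contrast}
 \Lambda^{-1}\le\kappa\le1 .
\end{equation}
We write $\|\cdot\|_S$ for the $L^2(S)$-norm, omitting $S$ if $S=\Omega$. The mean over $S$ is $\av_S$, and $\osc_Su=\min_{c\in\mathbb R}\|u-c\|_S$. The disc with centre $x$ and radius $r$ is $\disc(x,r)$, and $c\disc$ is the concentric dilate of a disc $\disc$.

The mesh $\mesh_\ell$, $\ell\ge0$, consists of the squares of side $h_\ell=2^{-\ell}$, each cut along its diagonal of slope one. Fix $p\ge0$. The space $M_\ell$ consists of the functions on the skeleton that are polynomials of degree at most $p$ on each edge and vanish on $\partial\Omega$. The edgewise $L^2$-projection onto such polynomials is $\Pi$. For $\mu\in M_\ell$, let $\bar\mu$ be the piecewise constant function equal to $\av_{\partial T}\mu$ on $T\in\mesh_\ell$. We set
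\begin{gather*}
 \langle\mu,\nu\rangle_\ell=\sum_{T\in\mesh_\ell}h_\ell\int_{\partial T}\mu\nu,\qquad
 \|\mu\|_\ell^2=\langle\mu,\mu\rangle_\ell,\qquad
 \|\mu\|_{\ell,\kappa}^2=\sum_{T\in\mesh_\ell}(\inf_T\kappa)\,h_\ell\|\mu\|_{\partial T}^2,\\
 |\mu|_T^2=h_\ell^{-1}\|\mu-\bar\mu\|_{\partial T}^2,\qquad
 |\mu|_{1,S}^2=\sum_{T\subset S}|\mu|_T^2,\qquad |\mu|_1=|\mu|_{1,\Omega}.
\end{gather*}
The following estimates are standard:
\begin{gather}
 \|\bar\mu\|+h_\ell|\mu|_1\simeq\|\mu\|_\ell,\label{EQ:F1}\\
 |\Pi y|_T+h_\ell^{-1}\|y-\overline{\Pi y}\|_T\lesssim\|\nabla y\|_T\qquad\text{for }y\in H^1(T),\label{EQ:F2}\\
 \osc_\disc\bar\mu\lesssim r\,|\mu|_{1,5\disc}\qquad\text{for discs of radius $r\ge h_\ell$ with }5\disc\subset\Omega.\label{EQ:F3}
\end{gather}
The last one is the Poincar\'e inequality on a square block of cells, since the values of $\bar\mu$ on cells $T,T'$ with a common edge differ by at most $C(|\mu|_T+|\mu|_{T'})$. Constants hidden in $\lesssim$ and $\simeq$ never depend on the levels or on the number of smoothing steps.

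\section{Discontinuous skeletal methods}\label{SEC:methods}

\subsection{Assumptions on the local forms}
On each cell $T$, the method provides symmetric condensed forms on the edgewise polynomials on $\partial T$: a form $a_T$ for the Laplacian and a form $a_T^\kappa$ for the coefficient $\kappa$. We assume the following, with a constant $C_0$.
\begin{itemize}[leftmargin=*]
\item Stability:
\begin{equation}\tag{HM1}\label{HM1}
 C_0^{-1}|\mu|_T^2\le a_T(\mu,\mu)\le C_0|\mu|_T^2.
\end{equation}
\item Consistency for affine functions $w$, with $\nn$ the outward normal:
\begin{equation}\tag{HM2}\label{HM2}
 a_T(\Pi w,\mu)=\int_{\partial T}\mu\,\nabla w\cdot\nn .
\end{equation}
\item Comparison with constant coefficients:
\begin{equation}\tag{HM3}\label{HM3}
 (\inf_T\kappa)\,a_T(\mu,\mu)\le a_T^\kappa(\mu,\mu)\le(\sup_T\kappa)\,a_T(\mu,\mu).
\end{equation}
\item Control by the mean of the coefficient:
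\begin{equation}\tag{HM4}\label{HM4}
 a_T^\kappa(\mu,\mu)\le C_0(\av_T\kappa)\,a_T(\mu,\mu).
\end{equation}
\end{itemize}
On every level we put $a_\ell=\sum_{T\in\mesh_\ell}a_T^\kappa$ and define $A_\ell$ by $\langle A_\ell\mu,\nu\rangle_\ell=a_\ell(\mu,\nu)$. We write $\|\mu\|_{a_\ell}^2=a_\ell(\mu,\mu)$, or $\|\mu\|_a^2$ when the level is clear, and $\|\mu\|_{a,S}^2=\sum_{T\subset S}a_T^\kappa(\mu,\mu)$.

\subsection{Assumptions on injection operators and smoothers}
The linear injections $I_\ell\colon M_{\ell-1}\to M_\ell$ may depend on $\kappa$. For the negative result we only require a constant $C_I$ with
\begin{equation}\tag{IA}\label{IA}
 |I_\ell\mu|_1+h_\ell^{-1}\|\overline{I_\ell\mu}-\bar\mu\|\le C_I|\mu|_1\qquad\forall\mu\in M_{\ell-1}.
\end{equation}
For $p\ge1$, we identify the continuous piecewise linear space $V_\ell\subset H^1_0(\Omega)$ with a subspace of $M_\ell$ by taking traces. The positive result uses the stronger assumptions of \cite{DDKMR}:
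\begin{equation}\tag{IA$'$}\label{IAp}
 \|I_\ell\mu\|_\ell\le C_I\|\mu\|_{\ell-1}\quad\forall\mu\in M_{\ell-1},\qquad I_\ell v=v\quad\forall v\in V_{\ell-1}.
\end{equation}
The smoother $R_\ell\colon M_\ell\to M_\ell$ is symmetric and positive definite, and satisfies
\begin{equation}\tag{SM}\label{SM}
 \max\bigl\{\|\mu\|_a^2,\;C_0^{-1}h_\ell^{-2}\|\mu\|_{\ell,\kappa}^2\bigr\}\le\langle R_\ell^{-1}\mu,\mu\rangle_\ell\le C_0h_\ell^{-2}\|\mu\|_\ell^2 .
\end{equation}
For the examples in Section~\ref{SEC:ver}, $C_0$ is independent of $\kappa$ and $\Lambda$.

\section{Multigrid algorithm and main results}\label{SEC:mg}

\subsection{Multigrid algorithm}
Let $L$ be the finest level. On level $\ell$ we perform
\[
 m_\ell=m\beta^{L-\ell},\qquad m\in\{1,2,\dots\},\quad\beta\in\{1,2,3\},
\]
smoothing steps before and after the coarse correction. The case $\beta=1$ is the standard V-cycle, and $\beta>1$ gives a variable V-cycle. Restriction is the adjoint of injection, and a prime denotes adjoints for the products $\langle\cdot,\cdot\rangle_\ell$. With $K_\ell=(1-R_\ell A_\ell)^{m_\ell}$, the preconditioner is given by $B_0=A_0^{-1}$ and
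\begin{equation}\label{EQ:B}
 B_\ell=(1-K_\ell^2)A_\ell^{-1}+(K_\ell I_\ell)B_{\ell-1}(K_\ell I_\ell)'.
\end{equation}
It is symmetric and positive definite, and $\cond(B_LA_L)$ is the ratio of the extreme eigenvalues of $B_LA_L$. We call $s_\ell=\sqrt{m_\ell}\,h_\ell$ the smoothing length.

\subsection{Main results}
Put $\gamma_\beta=4/(2+\log_2\beta)$, so that $\gamma_1=2$ and $\gamma_2=4/3$.

\begin{theorem}\label{TH:neg}
Fix $p$, $C_0$, $\beta$ and $0<\gamma<\gamma_\beta$. There are a contrast $\Lambda$ and, for each $C_I$, a threshold $m_*$ such that the following holds. If $\beta=1$, let $m\ge m_*$. If $\beta>1$, let $m\ge1$ be arbitrary.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item There is a coefficient $\kappa$ satisfying \eqref{EQ:contrast}, independent of $m$ and $C_I$ and locally Lipschitz outside a Jordan curve of zero area, such that
\[
 \limsup_{L\to\infty}\,h_L^{\gamma}\cond(B_LA_L)=\infty
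\]
for all forms, injections and smoothers satisfying \eqref{HM1}--\eqref{HM4}, \eqref{IA} and \eqref{SM}.
\item For given $m$ and $C_I$ there is $c>0$ such that, for every $L\ge1$, some Lipschitz coefficient satisfying \eqref{EQ:contrast} and varying by at most one percent on each cell of $\mesh_L$ gives
\[
 \cond(B_LA_L)\ge c\,h_L^{-\gamma}
\]
for all such forms, injections and smoothers.
\end{enumerate}
\end{theorem}

The growth occurs in the largest eigenvalue, so the cycle also diverges as a stationary iteration on the levels concerned. By (ii), resolving the coefficient on the finest mesh does not restore a bound in terms of the contrast.

For the second theorem, let $\widetilde T$ be the union of $T\in\mesh_\ell$ and the cells sharing an edge with it, and put
\[
 \Theta_j=\sup\bigl\{h_\ell^{-1}\osc_{\widetilde T}\kappa:\ T\in\mesh_\ell,\ \ell\ge j\bigr\}.
\]

\begin{theorem}\label{TH:pos}
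Let $p\ge1$ and $\beta=1$, and assume \eqref{HM1}, \eqref{HM2}, \eqref{IAp} and \eqref{SM}. Let $a_T^\kappa=\kappa_Ta_T$, where $\kappa_T$ is the arithmetic, the geometric or the harmonic mean of $\kappa$ on $T$, with the same choice for all cells. There are $m_\circ$, $c_\circ>0$ and $C$, depending only on $p$, $C_0$, $C_I$ and $\Lambda$, such that the following holds. If $m\ge m_\circ$ and $\Theta_j\le c_\circ m^{-1/2}$ for some $j$, then
\[
 \cond(B_LA_L)\le C\,m\max\{1,\lambda_{\max}(B_jA_j)\}\qquad\text{for all }L>j .
\]
In particular, $\sup_L\cond(B_LA_L)<\infty$ for every $m\ge m_\circ$ and every $\kappa\in C(\overline\Omega)$ satisfying \eqref{EQ:contrast}.
\end{theorem}

\begin{remark}
Theorem~\ref{TH:pos} also covers coefficients of vanishing mean oscillation. With $j=0$, it covers all measurable coefficients with $\Lambda\le1+cm^{-1/2}$, for a small $c>0$. Under its assumptions and for fixed large $m$, a bound valid for all measurable coefficients thus holds at small contrast and fails at large contrast.
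\end{remark}

\subsection{Two algebraic lemmas}
For $\mu\in M_\ell$ with $\ell\ge1$, define
\[
 \|\mu\|_*^2=a_\ell\bigl((1-K_\ell^2)^{-1}\mu,\mu\bigr),\qquad \diss_\ell(\mu)=\|\mu\|_a^2-\|K_\ell\mu\|_a^2 .
\]

\begin{lemma}\label{LEM:smooth}
With hidden constants depending only on $C_0$,
\begin{gather}
 \|K_\ell\mu\|_a\le\|\mu\|_a\le\|\mu\|_*\lesssim\|\mu\|_a+s_\ell^{-1}\|\mu\|_\ell,\qquad \|K_\ell\mu\|_*\lesssim s_\ell^{-1}\|\mu\|_\ell,\label{EQ:S1}\\
 \|\mu\|_{\ell,\kappa}\lesssim s_\ell\|\mu\|_*,\qquad\|\mu-K_\ell\mu\|_*^2\le\diss_\ell(\mu),\label{EQ:S2}\\
 s_\ell^2\|A_\ell K_\ell\mu\|_\ell^2\lesssim\diss_\ell(\mu)\lesssim\Lambda s_\ell^2\|A_\ell\mu\|_\ell^2.\label{EQ:S3}
\end{gather}
\end{lemma}
\begin{proof}
Expand $\mu$ in eigenvectors of $R_\ell A_\ell$ that are orthonormal for $\langle R_\ell^{-1}\cdot,\cdot\rangle_\ell$. For an eigenvalue $\lambda\in(0,1]$, put $y=(1-\lambda)^{m_\ell}$. The forms $\|\mu\|_a^2$, $\langle R_\ell A_\ell\mu,A_\ell\mu\rangle_\ell$, $\|\mu\|_*^2$ and $\diss_\ell(\mu)$ are diagonal, with weights $\lambda$, $\lambda^2$, $\lambda/(1-y^2)$ and $\lambda(1-y^2)$. The claims follow from
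\[
 2m_\ell\lambda y^2\le1-y^2\le2m_\ell\lambda,\qquad 1-y\le1-y^2,
\]
and from \eqref{SM}, which also gives $h_\ell^2\lesssim R_\ell\lesssim\Lambda h_\ell^2$.
\end{proof}

\begin{lemma}\label{LEM:var}
For $0\le j<L$ and $x_L\in M_L$,
\begin{equation}\label{EQ:var}
 \langle B_L^{-1}x_L,x_L\rangle_L=\min_{x_j,\dots,x_{L-1}}\Bigl\{\langle B_j^{-1}x_j,x_j\rangle_j+\sum_{\ell=j+1}^L\|x_\ell-K_\ell I_\ell x_{\ell-1}\|_*^2\Bigr\}.
\end{equation}
Moreover, $\langle B_j^{-1}x,x\rangle_j\le\|x\|_*^2$ for $j\ge1$, and $\cond(B_LA_L)\ge\lambda_{\max}(B_LA_L)$.
\end{lemma}
\begin{proof}
For symmetric positive definite $P$ and $Q$, the additive Schwarz identity reads
\[
 \langle(P+SQS')^{-1}x,x\rangle=\min_y\bigl\{\langle P^{-1}(x-Sy),x-Sy\rangle+\langle Q^{-1}y,y\rangle\bigr\}.
\]
Applying it repeatedly to \eqref{EQ:B} gives \eqref{EQ:var}, and $y=0$ gives the second claim. Since $\dim M_L>\dim M_{L-1}$, some $\mu\ne0$ satisfies $(K_LI_L)'A_L\mu=0$. Then $a_L(B_LA_L\mu,\mu)\le\|\mu\|_a^2$, so $\lambda_{\min}(B_LA_L)\le1$.
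\end{proof}

\section{Analysis for bounded coefficients}\label{SEC:neg}

By Lemma~\ref{LEM:var}, it suffices to find a sequence $x_{\ell+1}=K_{\ell+1}I_{\ell+1}x_\ell$ whose energy grows quickly. We use the formulas for $m_i$ and $s_i$ for all $i\ge0$, including $i>L$. Then $s_0\ge1$ and $s_{i}=\vartheta s_{i+1}$ with $\vartheta=2\sqrt\beta$. Since $\vartheta^{\gamma_\beta}=4$ and $\gamma_\beta>1$, we can fix $D,t\in(1,2)$ with
\begin{equation}\label{EQ:Dt}
 \gamma<D,\qquad\vartheta^D<2^t .
\end{equation}

\subsection{The curve and the parameters}
Start from a small square in $\Omega$. Repeatedly replace every segment by four segments, shorter by the factor $4^{-1/D}$, that form an outward von Koch bump. The limit $\Gamma\subset\Omega$ is a quasicircle \cite{Ro} made of self-similar arcs of dimension $D$. Let $\Omega^+$ and $\Omega^-$ be its interior and exterior, and let $\delta=\dist(\cdot,\Gamma)$. We use three known properties. The first follows from self-similarity \cite{Hu}. The other two hold because both sides of a quasicircle are non-tangentially accessible domains \cite{JK}. Below, $z\in\Gamma$, and $r>0$ is sufficiently small.
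\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item\label{G1} There is a probability measure $\sigma$ on $\Gamma$ with $\sigma(\disc(z,r))\simeq r^D$. Consequently, $|\disc(z,r)\cap\{\delta<r'\}|\lesssim (r')^{2-D}r^D$ for $r'\le r$.
\item\label{G2} There is $C_\Gamma\ge2$ such that both sets $U^\pm(z,r)=\Omega^\pm\cap\disc(z,C_\Gamma r)\cap\{\delta>r\}$ have area at least $r^2$.
\item\label{G3} For each $Q\ge1$ there is $Q'\ge Q$ such that any two points of $\Omega^\pm\cap\disc(z,Qr)\cap\{\delta>r/Q\}$ are joined by a path of length at most $Q'r$ on which $\delta\ge r/Q'$.
\end{enumerate}
Put $Q_0=C_\Gamma+10$, let $Q_0'$ be given by \ref{G3}, and fix an integer $g$ with $2^{g/2}\ge6Q_0'$. We write $[\ell]=g\lfloor\ell/g\rfloor$. Let $q$ be a large multiple of $g$, and set
\[
 k=q^2,\qquad n=k+3q,\qquad\eps=2^{-tk},\qquad\Lambda=\eps^{-1},\qquad m_*=(q+C_I)^2\eps^{-1}\vartheta^{4n}.
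\]
In this section, hidden constants and $C$ depend only on $p,C_0,\beta,D,t,\Gamma$ and $g$. \emph{They do not depend on $q$ or $C_I$.} We increase $q$ finitely many times, depending only on these data and on $\gamma$. By \eqref{EQ:Dt} and $k=q^2$, we may assume that
\begin{equation}\label{EQ:q}
 \eps\,\vartheta^{(n+1)D}\le4^{-q},\qquad\vartheta^{-(n-g)(2-D)}\le4^{-q}.
\end{equation}
We consider multiples $\ell_0\le\ell_1\le L$ of $g$ such that
\begin{equation}\label{EQ:levels}
 s_{\ell_0}\le s_*,\qquad m_{\ell_1}\ge m_* .
\end{equation}
Here $s_*$, which depends on $q$, is so small that $\ell_0\ge n$, that the neighbourhoods of $\Gamma$ used below lie well inside $\Omega$, and that \ref{G1}--\ref{G3} apply to them. The second condition in \eqref{EQ:levels} gives the separation of scales
\begin{equation}\label{EQ:sep}
 (q+C_I)\,\eps^{-1/2}h_\ell\le s_{\ell+2n}\qquad\text{for }\ell\le\ell_1 .
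\end{equation}

\subsection{The coefficient}
Colour the closed squares of the grid $H\mathbb Z^2$ black and white like a checkerboard. For a nonempty union $W$ of white squares, define
\[
 \kappa[H,W](x)=\min\Bigl\{1,\ \frac{2^{-k}H+\dist(x,W)}{2^{-k}H+\dist(x,H\mathbb Z^2)}\Bigr\}^{t}.
\]
This function takes values in $[\eps,1]$, equals $1$ where $\dist(x,W)\ge H$, and decreases when $W$ grows. It satisfies
\begin{equation}\label{EQ:lip}
 |\nabla\log\kappa[H,W]|\le2^{k+2}/H .
\end{equation}
From now on, the indices $i$, $i'$ and $b$ are multiples of $g$. For $\ell_0+n\le i\le\ell_1+n$, put $H_i=h_{i-n}$. Let $W_i$ be the union of the white squares of side $H_i$ that meet $\Omega^+\cap\{s_i\le\delta\le2s_i\}$, and put $\kappa_i=\kappa[H_i,W_i]$. By \eqref{EQ:sep}, $\eps^{-1/2}H_i\le s_{i+n}$. Hence $\kappa_i=1$ outside the \emph{shell} $\Omega^+\cap\{s_i/2<\delta<3s_i\}$. Different shells are disjoint.

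We say that $\kappa$ \emph{contains the cascade} $(\ell_0,\ell_1)$ if $\eps\le\kappa\le1$, $\kappa=1$ on $\Omega^-$, and
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item\label{C1} $\kappa=\prod_{\ell_0+n\le i\le\ell_1+n}\kappa_i$ on $\{s_{\ell_1+2n}\le\delta\le s_{\ell_0-n}\}$;
\item\label{C2} $\kappa$ is locally Lipschitz with $|\nabla\log\kappa|\le2^{-q}/h_{\ell_0}$ on $\{\delta>s_{\ell_0}\}$.
\end{enumerate}

\begin{proposition}\label{PR:main}
If $q$ is large enough, then for all $N$ and $C_I$ there are $N'$ and $c>0$ with the following property. If \eqref{EQ:levels} holds, $L-\ell_1\le N$, $\ell_1-\ell_0\ge N'$, and $\kappa$ contains the cascade $(\ell_0,\ell_1)$, then
\[
 \lambda_{\max}(B_LA_L)\ge c\,s_{\ell_0}^2\,s_{\ell_1}^{-\gamma}.
\]
\end{proposition}

Until this is proved, $\kappa$ is as in the proposition. For $\ell_0\le i\le\ell_1+n$ we then have $\kappa=1$ on the \emph{gap}
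\[
 G_i=\{3s_{i+g}\le\delta\le s_i/2\}.
\]
Put $r_i=\vartheta^{-g/2}s_i$. By the choice of $g$,
\begin{equation}\label{EQ:gap}
 \{r_i/(2Q_0')\le\delta\le3Q_0'r_i\}\subset G_i .
\end{equation}

We first show that every level sees one shell as a barrier. Let $\ell_0\le\ell\le\ell_1$ and $b=[\ell]+n$, so that $h_\ell\le H_b\le2^gh_\ell$. Let $\zeta^0=\min\{1,(3\delta/s_b-4)_+\}$ on $\Omega^+$, and $\zeta^0=0$ elsewhere. We define an edgewise constant function $\zeta_\ell\in M_\ell$. On an edge contained in a black square of side $H_b$, it is the value of $\zeta^0$ at the centre of that square. This is unambiguous, because two black squares share at most a vertex. On any other edge, it is the value of $\zeta^0$ at the midpoint.

\begin{lemma}\label{LEM:barrier}
If $T\in\mesh_\ell$ is not contained in $\{\delta<3s_b\}$, then $\zeta_\ell$ agrees on $\partial T$ with the indicator function of $\Omega^+$, which is constant there. For every $T\in\mesh_\ell$,
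\[
 (\av_T\kappa)\Bigl(\max_{\partial T}\zeta_\ell-\min_{\partial T}\zeta_\ell\Bigr)^2\lesssim\eps\,h_\ell^2s_b^{-2}.
\]
\end{lemma}
\begin{proof}
The values of $\zeta_\ell$ on $\partial T$ are values of $\zeta^0$ within distance $2H_b\ll s_b$ of $T$, and $\zeta^0$ varies only in $\Omega^+\cap\{4s_b/3\le\delta\le5s_b/3\}$. This gives the first claim. It also shows that $\zeta_\ell$ is constant on $\partial T$ if $T$ lies in a white square that is not part of $W_b$. The same holds by construction if $T$ lies in a black square. If $T\subset W_b$, then $\zeta_\ell$ varies by at most $Ch_\ell/s_b$ on $\partial T$, and $\kappa(x)\le\eps\,(H_b/\dist(x,H_b\mathbb Z^2))^t$ on $T$. Since $t<2$ and $H_b\simeq h_\ell$, we get $\av_T\kappa\lesssim\eps$.
\end{proof}

\subsection{Poincar\'e inequalities and the jump across the curve}
The next lemma measures how fast a barrier disappears under refinement.

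\begin{lemma}\label{LEM:check}
Let $\mu\in M_\ell$ and $H\ge h_\ell$, and let $\disc$ be a disc of radius $r\ge\eps^{-1/2}H$. If $\kappa=\kappa[H,W]$ on $10\disc\subset\Omega$ for some $W$, then
\[
 \osc_\disc\bar\mu\lesssim r\,k\max\{1,2^kh_\ell/H\}^{t/2}\,\|\mu\|_{a,10\disc}.
\]
\end{lemma}
\begin{proof}
Put $\hat h=\max\{h_\ell,2^{-k}H\}$ and $\varsigma=(2^{-k}H/\hat h)^t$. Let $y_1,y_2$ be the centres of two black squares with a common vertex. For $y$ on the segment $[y_1,y_2]$, put $d=\dist(y,H\mathbb Z^2)$ and $\disc_y=\disc(y,\max\{\hat h,d/10\})$. Note that $\dist(y,W)\ge d/\sqrt2$. If $d\ge10\hat h$, it follows that $\kappa\gtrsim1$ on $5\disc_y$. Otherwise $\dist(\cdot,H\mathbb Z^2)\le15\hat h$ on $5\disc_y$, so $\kappa\gtrsim\varsigma$ there.

Steps of half the radius of $\disc_y$ lead from $y_1$ to $y_2$ in at most $C(1+\log(H/\hat h))\lesssim k$ steps. Consecutive discs overlap in a fixed proportion of their areas. With $c_y=\av_{\disc_y}\bar\mu$, the estimates \eqref{EQ:F3}, \eqref{HM1} and \eqref{HM3} give
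\[
 |c_{y_1}-c_{y_2}|\lesssim k\varsigma^{-1/2}\|\mu\|_{a,\disc(y_1,7H)},\qquad
 \|\bar\mu-c_{y_1}\|_{\disc(y_1,H)}\lesssim H\eps^{-1/2}\|\mu\|_{a,\disc(y_1,5H)} .
\]
The black centres form a rotated square lattice, and the closed discs of radius $H$ around them cover the plane. Take the lattice points in the correspondingly rotated square of side $2(r+H)$ concentric with $\disc$. The lattice Poincar\'e inequality gives a constant $c$ with $H^2\sum|c_y-c|^2\lesssim r^2\sum|c_{y_1}-c_{y_2}|^2$, where the last sum is over neighbours. Altogether, $\osc_\disc\bar\mu\lesssim(rk\varsigma^{-1/2}+H\eps^{-1/2})\|\mu\|_{a,10\disc}$, which proves the claim.
\end{proof}

For $u\in L^2(\Omega)$, define the one-sided means and the jump at scale $r_i$ by
\[
 u_i^\pm(z)=\av_{U^\pm(z,r_i)}u,\qquad J_i(u)=\|u_i^+-u_i^-\|_{L^2(\sigma)} .
\]
By \ref{G1}, \ref{G2} and Fubini's theorem,
\begin{equation}\label{EQ:Jlip}
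 |J_i(u)-J_i(\tilde u)|\lesssim r_i^{D/2-1}\|u-\tilde u\|_{\{r_i<\delta<C_\Gamma r_i\}} .
\end{equation}
Put $Z_i=\{\delta<4r_i\}$, $Z_i^\pm=Z_i\cap\Omega^\pm$ and $\psi_i(x,z)=(5-|x-z|/r_i)_+$. We extend each one-sided mean to all of $Z_i$ by
\[
 w_i^\pm(x)=\frac{\int_\Gamma\psi_i(x,z)\,u_i^\pm(z)\,d\sigma(z)}{\int_\Gamma\psi_i(x,z)\,d\sigma(z)} .
\]
The denominator is comparable to $r_i^D$.

\begin{lemma}\label{LEM:ext}
Let $\ell_0\le\ell\le\ell_1$, $\mu\in M_\ell$, $u=\bar\mu$ and $\ell_0\le i\le\ell+3q$. Then
\begin{align}
 \|\nabla w_i^\pm\|_{Z_i}+r_i^{-1}\|u-w_i^\pm\|_{Z_i^\pm\cap\{\delta>r_i\}}&\lesssim\|\mu\|_{a,G_i},\label{EQ:E1}\\
 \|u-w_i^\pm\|_{Z_i^\pm}&\lesssim k\,r_i\|\mu\|_a,\label{EQ:E2}\\
 |J_{i+g}(u)-J_i(u)|&\lesssim k\,r_i^{D/2}\|\mu\|_a.\label{EQ:E3}
\end{align}
\end{lemma}
\begin{proof}
We first allow $\ell_0\le i\le\ell+n$, and put $P_i=k\,2^{t(i-\ell-3q)_+/2}$. For $z\in\Gamma$, consider the sets
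\[
 O_i(z)=\disc(z,Q_0r_i),\qquad X_i^\pm(z)=O_i(z)\cap\Omega^\pm\cap\{\delta>r_i\},
\]
and $Y_i^\pm(z)=O_i(z)\cap\Omega^\pm\cap\{\delta>r_{i+g}\}$. For each such family $S$, let $\Osc(S)^2=r_i^{-D}\int_\Gamma(\osc_{S(z)}u)^2d\sigma(z)$. We claim that
\begin{equation}\label{EQ:Osc}
 \Osc(O_i)\lesssim r_i\eps^{-1/2}\|\mu\|_a,\quad
 \Osc(X_i^\pm)\lesssim r_i\|\mu\|_{a,G_i},\quad
 \Osc(Y_i^\pm)\lesssim r_iP_i\|\mu\|_a .
\end{equation}
By \ref{G1} and Fubini's theorem, it is enough to prove these bounds for $\osc_{S(z)}u$, with the energy restricted to $\disc(z,Cr_i)$. For $O_i(z)$ this is \eqref{EQ:F3}.

Each of the other two sets is covered by boundedly many discs $\disc=\disc(y,\delta(y)/20)$ centred in the set. By \ref{G3}, any two of them are linked by a chain of boundedly many discs of this form. These have radii comparable to $r_i$, and consecutive ones overlap in an area comparable to $r_i^2$. So it suffices to bound $\osc_\disc u$ on each disc of the chains. By \eqref{EQ:sep}, the radii exceed $h_\ell$.

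For $X_i^\pm(z)$, \eqref{EQ:gap} gives $10\disc\subset G_i$, and \eqref{EQ:F3} applies with $\kappa=1$. For $Y_i^\pm(z)$, the disc $10\disc$ lies in the region of \ref{C1} if $q$ is large. It meets at most one shell, whose index $i'$ satisfies $|i'-i|\le C$. If it meets none, then $\kappa=1$ on it. If $i'\le\ell+n$, we use Lemma~\ref{LEM:check} with $2^kh_\ell/H_{i'}=2^{i'-\ell-3q}$. If $i'>\ell+n$, then $P_i\gtrsim\eps^{-1/2}$, and \eqref{EQ:F3} suffices. This proves \eqref{EQ:Osc}.

For $x\in Z_i\cap\disc(z,5r_i)$, the value $w_i^\pm(x)$ is an average of means of $u$ over subsets of $X_i^\pm(z)$ of area at least $r_i^2$. Hence, for every constant $c$,
\[
 |w_i^\pm(x)-c|+r_i|\nabla w_i^\pm(x)|\lesssim r_i^{-1}\|u-c\|_{X_i^\pm(z)} .
\]
Likewise, $|w_{i+g}^\pm-c|\lesssim r_i^{-1}\|u-c\|_{Y_i^\pm(z)}$ on $Z_{i+g}\cap\disc(z,5r_i)$. Also, \ref{G1} gives
\[
 \int_{Z_i}\phi\lesssim r_i^{-D}\int_\Gamma\int_{Z_i\cap\disc(z,5r_i)}\phi\;dx\,d\sigma(z)\qquad\text{for }\phi\ge0 .
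\]
These facts and \eqref{EQ:Osc} yield \eqref{EQ:E1}, as well as
\begin{gather*}
 \|u-w_i^\pm\|_{Z_i^\pm\setminus Z_{i+g}}+\|w_i^\pm-w_{i+g}^\pm\|_{Z_{i+g}}\lesssim\Osc(Y_i^\pm),\qquad
 \|u-w_i^\pm\|_{Z_i}\lesssim\Osc(O_i).
\end{gather*}
Now let $i\le\ell+3q$. Use the first bound for the indices $i,i+g,\dots,b-g$ and the second for $b=[\ell]+n$, where $\eps^{-1/2}\lesssim P_b$. By the triangle inequality,
\[
 \|u-w_i^\pm\|_{Z_i^\pm}\lesssim\sum_{i\le i'\le b}r_{i'}P_{i'}\|\mu\|_a\le k\,r_i\|\mu\|_a\sum_{i'\ge i}2^{-(1-t/2)(i'-i)} .
\]
This is \eqref{EQ:E2}. Finally, $|u_i^\pm(z)-u_{i+g}^\pm(z)|\lesssim r_i^{-1}\osc_{Y_i^\pm(z)}u$ gives \eqref{EQ:E3}.
\end{proof}

\subsection{Passing to the next level}
Let $\varphi$ be a smooth, radial, nonnegative function with integral one, supported in the unit disc, and let $\varphi_\rho=\rho^{-2}\varphi(\cdot/\rho)$. For $\mu\in M_\ell$, extend the mesh and $\kappa$ by reflection across the sides of $\Omega$, and extend $\mu$ by odd reflection. Put
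\begin{equation}\label{EQ:v}
 \rho=qh_\ell,\qquad v=\varphi_\rho*\bar\mu .
\end{equation}
Then $v$ is smooth and vanishes on $\partial\Omega$. Estimate \eqref{EQ:F3} also holds on the reflected mesh and gives
\begin{equation}\label{EQ:crude}
 \|\nabla v\|_{\disc(x,\rho)}+\rho^{-1}\|v-\bar\mu\|_{\disc(x,\rho)}\lesssim|\mu|_{1,\disc(x,10\rho)} .
\end{equation}
Where the coefficient is resolved, passing from $\mu$ to $v$ increases the energy only by a factor close to one.

\begin{lemma}\label{LEM:moll}
Let $\mathcal O\subset\mesh_{\ell+1}$. Suppose that $|\nabla\log\kappa|\le2^{2-q}/h_\ell$ on $\disc(x,3\rho)$ whenever $x\in T\in\mathcal O$. Then
\[
 \sum_{T\in\mathcal O}a_T^\kappa(\Pi v,\Pi v)\le(1+C/q)\|\mu\|_{a_\ell}^2 .
\]
\end{lemma}
\begin{proof}
On $T\in\mesh_\ell$, put $\GG=|T|^{-1}\int_{\partial T}\mu\nn$ and $F=h_\ell^{-1}|\mu|_T$. Use \eqref{HM2} with $\nabla w=\GG$. Since $a_T(\Pi w,\Pi w)=\|\nabla w\|_T^2$, the Cauchy--Schwarz inequality gives $\|\GG\|_T^2\le a_T(\mu,\mu)$. If $\underline\kappa$ is the cellwise infimum of $\kappa$ on $\mesh_\ell$, we therefore have
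\begin{equation}\label{EQ:GF}
 \int_\Omega\underline\kappa|\GG|^2\le\|\mu\|_a^2,\qquad\int_\Omega\underline\kappa F^2\lesssim\|\mu\|_a^2 .
\end{equation}
Since $\mu$ is single-valued, every test function $\phi$ satisfies
\[
 -\int\bar\mu\nabla\phi=\sum_T\int_{\partial T}(\mu-\bar\mu)\phi\nn=\int\phi\,\GG+\sum_T\int_{\partial T}(\mu-\bar\mu)(\phi-\av_T\phi)\nn .
\]
Moreover, $\int_{\partial T}|\mu-\bar\mu|\lesssim\int_TF$. Take $\phi=\varphi_\rho(x-\cdot)$ in the last expression and its first derivatives in the middle one. This yields
\begin{equation}\label{EQ:pointwise}
 |\nabla v-\varphi_\rho*\GG|(x)+h_\ell|\nabla^2v(x)|\lesssim q^{-1}\av_{\disc(x,2\rho)}F .
\end{equation}
On $T\in\mathcal O$, subtract from $v$ an affine function with gradient $\av_T\nabla v$. Then \eqref{HM1}, \eqref{HM2} and \eqref{EQ:F2} give
\[
 a_T(\Pi v,\Pi v)^{1/2}\le\|\nabla v\|_T+Ch_\ell\|\nabla^2v\|_T .
\]
By hypothesis, $\sup_T\kappa\le(1+C/q)\underline\kappa$ on $\disc(x,2\rho)$ for $x\in T$. Jensen's inequality thus gives $(\sup_T\kappa)|\varphi_\rho*\GG|^2\le(1+C/q)\,\varphi_\rho*(\underline\kappa|\GG|^2)$ on $T$, and similarly for the mean of $F$. Radial averaging preserves the integral over $\Omega$ of an evenly reflected function. The claim now follows from \eqref{HM3}, \eqref{EQ:GF} and \eqref{EQ:pointwise}.
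\end{proof}

The next lemma is the central step. It finds a function close to $I_{\ell+1}\mu$ that carries the jump at very little cost in energy.

\begin{lemma}\label{LEM:step}
Let $\ell_0\le\ell<\ell_1$ and $\mu\in M_\ell$. Put $E=\|\mu\|_a$ and $\mathcal J=s_\ell^{-D/2}J_{[\ell]}(\bar\mu)$. There is $\nu\in M_{\ell+1}$ with
\begin{align}
 \|\nu\|_a&\le(1+Cq^{-1/2})E+C2^{-q}\mathcal J,\label{EQ:nu1}\\
 s_\ell^{-1}\|\nu-I_{\ell+1}\mu\|_{\ell+1}&\lesssim q^{-1/2}E+2^{-q}\mathcal J.\label{EQ:nu2}
\end{align}
\end{lemma}
\begin{proof}
\emph{Construction.} Write $u=\bar\mu$. The gaps are disjoint, so some $i\in[\ell+q,\ell+2q]$ satisfies
\begin{equation}\label{EQ:pigeon}
 \|\mu\|_{a,G_i}\lesssim q^{-1/2}E .
\end{equation}
Put $b=[\ell+1]+n$. Summing \eqref{EQ:E3} gives $s_\ell^{-D/2}J_i(u)\le\mathcal J+CkE$. With \eqref{EQ:q} and $k2^{-q}\lesssim q^{-1/2}$, we obtain
\begin{equation}\label{EQ:small}
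 \bigl(\eps^{1/2}s_b^{-D/2}+s_\ell^{-1}s_b^{1-D/2}\bigr)J_i(u)\lesssim q^{-1/2}E+2^{-q}\mathcal J .
\end{equation}
Let $v$ be as in \eqref{EQ:v}. Write $w^\pm=w_i^\pm$, $\zeta=\zeta_{\ell+1}$ and $\chi=\min\{1,(\delta/r_i-1)_+\}$. We define
\[
 \nu=\Pi\Bigl(\chi v+(1-\chi)\bigl(w^-+\zeta(w^+-w^-)\bigr)\Bigr)\in M_{\ell+1},
\]
and put $y=\chi v+(1-\chi)w^\pm$ on $\Omega^\pm$. We call $T\in\mesh_{\ell+1}$ \emph{outer} if $T\subset\{\delta\ge2r_i\}$, \emph{inner} if $T\subset\{\delta<3s_b\}$, and \emph{middle} otherwise. By \eqref{EQ:sep}, $\rho\ll s_b\ll r_i$.

\emph{Outer cells.} Here $\nu=\Pi v$. The set $\{\delta>r_i\}$ meets only shells with $i'\le i$, and these have $H_{i'}\ge2^{k+q}h_\ell$. By \eqref{EQ:lip}, \ref{C1} and \ref{C2}, Lemma~\ref{LEM:moll} applies. The outer cells contribute at most $(1+C/q)E^2$ to $\|\nu\|_a^2$.

\emph{Middle cells.} These lie in $\{\delta<3r_i\}$, and $\nu=\Pi y$ on them by Lemma~\ref{LEM:barrier}. With $S^\pm=\Omega^\pm\cap\{r_i<\delta<3r_i\}$, the norm of $\nabla y$ on $\Omega^\pm\cap\{\delta<3r_i\}$ is at most
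\[
 \|\nabla v\|_{S^\pm}+\|\nabla w^\pm\|_{Z_i}+r_i^{-1}\bigl(\|v-u\|_{S^\pm}+\|u-w^\pm\|_{S^\pm}\bigr)\lesssim\|\mu\|_{a,G_i}.
\]
We have used \eqref{EQ:crude}, \eqref{EQ:gap} and \eqref{EQ:E1}. By \eqref{EQ:F2} and \eqref{EQ:pigeon}, the middle cells contribute at most $CE^2/q$.

\emph{Inner cells.} Put $\Delta_T=\sup_T|w^+-w^-|$. For every $x\in T$,
\[
 \Delta_T^2\lesssim r_i^{-D}\int_{\disc(x,6r_i)}|u_i^+-u_i^-|^2\,d\sigma .
\]
Integrating over $x$ and using \ref{G1} gives
\begin{equation}\label{EQ:Delta}
 \sum_{T\text{ inner}}h_\ell^2\Delta_T^2\lesssim s_b^{2-D}J_i(u)^2 .
\end{equation}
On an inner cell, $\chi=0$. Split $\zeta$ on $\partial T$ into one of its values and a remainder. Then \eqref{HM4}, \eqref{EQ:F2} and Lemma~\ref{LEM:barrier} give
\[
 a_T^\kappa(\nu,\nu)\lesssim\|\nabla w^+\|_T^2+\|\nabla w^-\|_T^2+\eps h_\ell^2s_b^{-2}\Delta_T^2 .
\]
So the inner cells contribute at most $CE^2/q+C\eps s_b^{-D}J_i(u)^2$. Adding the three contributions and using \eqref{EQ:small} proves \eqref{EQ:nu1}.

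\emph{The $L^2$ estimate.} On outer and middle cells, $\|\bar\nu-y\|_T\lesssim h_\ell\|\nabla y\|_T$. On inner cells, $\|\bar\nu-y\|_T\lesssim h_\ell\|\nabla w^-\|_T+h_\ell\Delta_T$. Also, $\|y-u\|\le\|v-u\|+\sum_\pm\|w^\pm-u\|_{Z_i^\pm}$. Since $|\mu|_1\lesssim\eps^{-1/2}E$, the estimates \eqref{EQ:crude}, \eqref{EQ:E2} and \eqref{EQ:Delta} yield
\[
 \|\bar\nu-u\|\lesssim(\rho\eps^{-1/2}+kr_i)E+s_b^{1-D/2}J_i(u).
\]
By \eqref{EQ:F1} and \eqref{IA},
\[
 \|\nu-I_{\ell+1}\mu\|_{\ell+1}\lesssim\|\bar\nu-u\|+h_\ell\eps^{-1/2}\bigl(\|\nu\|_a+C_IE\bigr).
\]
Both $r_i$ and $(q+C_I)\eps^{-1/2}h_\ell$ are at most $2^{-q}s_\ell$. Hence \eqref{EQ:small} and \eqref{EQ:nu1} give \eqref{EQ:nu2}.
\end{proof}

\subsection{Proof of Proposition~\ref{PR:main}}
Put $x_{\ell_0}=\zeta_{\ell_0}$ and $x_{\ell+1}=K_{\ell+1}I_{\ell+1}x_\ell$. For $\ell_0\le\ell\le\ell_1$, we follow the scaled energy and the jump,
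\[
 e_\ell=s_\ell^{D/2}\|x_\ell\|_a,\qquad j_\ell=J_{[\ell]}(\bar x_\ell).
\]
Lemma~\ref{LEM:barrier}, \eqref{HM4}, \ref{G1} and \eqref{EQ:q} show that $j_{\ell_0}=1$ and $e_{\ell_0}\lesssim2^{-q}$.

\emph{Step 1: two recursions.} Let $\ell<\ell_1$, and apply Lemma~\ref{LEM:step} to $\mu=x_\ell$. We have $x_{\ell+1}=K_{\ell+1}\nu+K_{\ell+1}(I_{\ell+1}\mu-\nu)$. So \eqref{EQ:S1} gives
\[
 e_{\ell+1}\le\vartheta^{-D/2}(1+Cq^{-1/2})e_\ell+C2^{-q}j_\ell ,
\]
where $\vartheta^{-D/2}\le2^{-1/2}<3/4$. The same splitting with \eqref{EQ:S1} and \eqref{EQ:S2} gives
\[
 \|x_{\ell+1}-I_{\ell+1}x_\ell\|_{\ell+1,\kappa}\lesssim s_\ell\|\nu\|_a+\|I_{\ell+1}\mu-\nu\|_{\ell+1}\lesssim s_\ell^{1-D/2}(e_\ell+2^{-q}j_\ell).
\]
Let $\ell_0\le i\le\ell+1$. The cells of $\mesh_{\ell+1}$ that meet $\{r_i<\delta<C_\Gamma r_i\}$ lie in $G_i$, where $\kappa=1$. Therefore \eqref{EQ:Jlip}, \eqref{IA} and \eqref{EQ:sep} imply
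\begin{equation}\label{EQ:drift}
 |J_i(\bar x_{\ell+1})-J_i(\bar x_\ell)|\lesssim(s_\ell/s_i)^{1-D/2}(e_\ell+2^{-q}j_\ell).
\end{equation}
Take $i=[\ell+1]$, and also use \eqref{EQ:E3} for $x_\ell$ if $[\ell+1]\ne[\ell]$. For large $q$ we obtain a constant $C_1$, independent of $q$, such that $e_{\ell_0}\le C_12^{-q}$ and
\begin{equation}\label{EQ:rec}
 e_{\ell+1}\le\tfrac34e_\ell+C_12^{-q}j_\ell,\qquad|j_{\ell+1}-j_\ell|\le C_1(ke_\ell+2^{-q}j_\ell).
\end{equation}

\emph{Step 2: the jump persists.} Put $\eta=C_1(8C_1k+1)2^{-q}$, which tends to zero as $q\to\infty$. Fix $\theta\in(\vartheta^{D/2-1},1)$, depending only on $\vartheta$ and $D$. We take $q$ so large that
\[
 \eta\le\tfrac18,\qquad(1+\eta)\vartheta^{D/2-1}\le\theta,\qquad(1-\eta)^2\ge\vartheta^{\gamma-D}.
\]
If $e_\ell\le8C_12^{-q}j_\ell$, then \eqref{EQ:rec} gives $|j_{\ell+1}-j_\ell|\le\eta j_\ell$ and $e_{\ell+1}\le7C_12^{-q}j_\ell\le8C_12^{-q}j_{\ell+1}$. By induction, up to level $\ell_1$,
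\begin{equation}\label{EQ:cone}
 e_\ell\le8C_12^{-q}j_\ell,\qquad(1-\eta)j_\ell\le j_{\ell+1}\le(1+\eta)j_\ell .
\end{equation}

\emph{Step 3: the last levels.} For $\ell_1\le\ell<L$, \eqref{IA}, \eqref{EQ:S1} and \eqref{EQ:S2} give
\[
 \|x_{\ell+1}\|_a\lesssim C_I\eps^{-1/2}\|x_\ell\|_a,\qquad\|\bar x_{\ell+1}-\bar x_\ell\|\lesssim C_I\eps^{-1}s_\ell\|x_\ell\|_a .
\]
Hence $\|\bar x_L-\bar x_{\ell_1}\|\le C_Ns_{\ell_1}^{1-D/2}j_{\ell_1}$, where $C_N$ may depend on $N$, $q$ and $C_I$. Let $\ell_0\le i\le\ell_1$. Sum \eqref{EQ:drift} over $i\le\ell<\ell_1$, and use \eqref{EQ:cone} and \eqref{EQ:Jlip}. This gives
\[
 J_i(\bar x_L)\ge j_i\Bigl(1-\frac{C2^{-q}}{1-\theta}-CC_N\theta^{\ell_1-i}\Bigr).
\]
We fix $q$ so that the second term in the bracket is at most $1/4$. We then choose a multiple $N'$ of $g$ so that the third is at most $1/4$ for $i=\ell_1-N'$. Thus $J_i(\bar x_L)\ge j_i/2$.

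On the other hand, \eqref{EQ:F3} on the discs $\disc(z,C_\Gamma r_i)$ and \ref{G1} give $J_i(\bar x_L)\lesssim\eps^{-1/2}r_i^{D/2}\|x_L\|_a$. With $c'>0$ depending on $q$ and $N'$, we conclude that
\[
 \|x_L\|_a^2\ge c's_{\ell_1}^{-D}(1-\eta)^{2(\ell_1-\ell_0)}\ge c's_{\ell_1}^{-D}(s_{\ell_0}/s_{\ell_1})^{\gamma-D}\ge c's_{\ell_1}^{-\gamma}.
\]
Finally, Lemma~\ref{LEM:var} and \eqref{EQ:S1} give $\langle B_L^{-1}x_L,x_L\rangle_L\le\|\zeta_{\ell_0}\|_*^2\lesssim s_{\ell_0}^{-2}$. The quotient of these two quantities is a lower bound for $\lambda_{\max}(B_LA_L)$. \qed

\subsection{Proof of Theorem~\ref{TH:neg}}
We use Proposition~\ref{PR:main} with some $\gamma'\in(\gamma,\gamma_\beta)$ in place of $\gamma$. Recall from Lemma~\ref{LEM:var} that $\cond\ge\lambda_{\max}$.

For (ii), choose $N\ge k+10$ with $m\beta^N\ge m_*$. For large $L$, put $\ell_1=[L-N]$, let $\ell_0$ be the first multiple of $g$ with $s_{\ell_0}\le s_*$, and let $\kappa=\prod_i\kappa_i$ on all of $\Omega$. Then $s_{\ell_0}\ge\vartheta^{-g}s_*$ and $s_{\ell_1}\le\vartheta^{N+g}\sqrt m\,h_L$. The proposition, with $N+g$ in place of $N$, gives the lower bound. By \eqref{EQ:lip}, $|\nabla\log\kappa|\le2^{-8}/h_L$, so $\kappa$ varies by less than one percent on each cell of $\mesh_L$. For the finitely many remaining $L$, take $\kappa=1$ and decrease $c$.

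For (i), list the pairs $(m,N)$ with $m\beta^N\ge q^2\eps^{-1}\vartheta^{4n}$ in a sequence in which every pair occurs infinitely often. We build $\kappa$ in stages, starting from $\kappa^{(0)}=1$ and $d_0=1$. Suppose that $\kappa^{(\iota-1)}$ is Lipschitz, takes values in $[\eps,1]$, and equals $1$ on $\Omega^-\cup\{\delta<d_{\iota-1}\}$. Let $(m,N)$ be the $\iota$-th pair. Choose $\bar s\in(0,s_*]$ such that
\[
 \vartheta^n\bar s<d_{\iota-1},\qquad\bar s\,\|\nabla\log\kappa^{(\iota-1)}\|_{L^\infty}\le2^{-q}.
\]
For a large multiple $\ell_1$ of $g$, put $L=\ell_1+N$, and let $\ell_0$ be the first multiple of $g$ with $s_{\ell_0}\le\bar s$. Then $s_{\ell_0}\ge\vartheta^{-g}\bar s$, while $s_{\ell_1}=\vartheta^N\sqrt m\,h_L$. So we can fix $L=L_\iota$ so large that
\[
 \ell_1-\ell_0\ge\iota,\qquad h_L^\gamma\,s_{\ell_0}^2\,s_{\ell_1}^{-\gamma'}\ge\iota .
\]
Put $\kappa^{(\iota)}=\kappa^{(\iota-1)}\prod_i\kappa_i$ and $d_\iota=s_{\ell_1+2n}$. The induction hypothesis is preserved. Since $h_{\ell_0}\le\bar s$, the function $\kappa^{(\iota)}$ contains the cascade $(\ell_0,\ell_1)$.

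Later stages change the coefficient only in $\{\delta<d_\iota\}$, and $d_\iota\to0$. The limit $\kappa$ is therefore locally Lipschitz outside $\Gamma$ and contains the cascade of every stage. Given $C_I$ and $m$ as in the theorem, choose $N$ with $m\beta^N\ge m_*$. At all sufficiently late stages that belong to $(m,N)$, the proposition gives $h_L^\gamma\cond(B_LA_L)\ge c\,\iota$ for $L=L_\iota$. \qed

\section{Analysis for continuous coefficients}\label{SEC:pos}

We work under the assumptions of Theorem~\ref{TH:pos}. Hidden constants now depend only on $p$, $C_0$, $C_I$ and $\Lambda$. Write $\kappa_T=\Phi^{-1}(\av_T\Phi(\kappa))$, where $\Phi(y)$ is $y$, $\log y$ or $1/y$. We write $T'\sim T$ for cells of the same level with a common edge, and set
\[
 \omega_T=\max_{T'\sim T}|\kappa_T-\kappa_{T'}|,\qquad|\mu|_{\omega,\ell}^2=\sum_{T\in\mesh_\ell}\omega_T^2|\mu|_T^2 .
\]
Let $\mathcal E_\ell\colon M_\ell\to V_\ell$ average the endpoint values of $\mu$ at each interior vertex. It is a projection onto $V_\ell$, and a scaling argument on vertex patches gives
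\begin{equation}\label{EQ:avg}
 h_\ell^{-1}\|\mu-\mathcal E_\ell\mu\|_\ell+|\mathcal E_\ell\mu|_1\lesssim|\mu|_1 .
\end{equation}
Let $A_\ell^0$ be the operator of $a_\ell^0=\sum_Ta_T$. The proof uses elliptic regularity only for the Laplacian on the square.

\subsection{Comparison of consecutive levels}

\begin{lemma}\label{LEM:compare}
For $\mu\in M_\ell$ and $v\in V_{\ell-1}$,
\begin{gather}
 h_\ell^{-1}\|\mu-\mathcal E_\ell\mu\|_\ell\lesssim h_\ell\|A_\ell\mu\|_\ell+|\mu|_{\omega,\ell},\label{EQ:P1}\\
 h_\ell\|A_\ell\mu\|_\ell\lesssim h_\ell\|A_\ell^0\mu\|_\ell+|\mu|_{\omega,\ell},\label{EQ:P2}\\
 |a_\ell(v,v)-a_{\ell-1}(v,v)|\lesssim|v|_{\omega,\ell}^2.\label{EQ:P3}
\end{gather}
\end{lemma}
\begin{proof}
On each edge, let $\hat\kappa$ be the value $\kappa_T$ of one adjacent cell. Since $a_\ell(\mu,\nu)-a_\ell^0(\mu,\hat\kappa\nu)=\sum_Ta_T(\mu,(\kappa_T-\hat\kappa)\nu)$, we have $h_\ell\|A_\ell\mu-\hat\kappa A_\ell^0\mu\|_\ell\lesssim|\mu|_{\omega,\ell}$. This proves \eqref{EQ:P2} and reduces \eqref{EQ:P1} to
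\begin{equation}\label{EQ:P0}
 \|\mu-\mathcal E_\ell\mu\|_\ell\lesssim h_\ell^2\|A_\ell^0\mu\|_\ell .
\end{equation}
As in \cite{LRK2,DDKMR}, we lift the residual to the bulk. Let $S\nu$ extend $\nu\in M_\ell$ into each cell as a constant along rays from the barycentre. Then $\|S\nu\|\simeq\|\nu\|_\ell$ and $\|S\nu-\bar\nu\|\lesssim h_\ell|\nu|_1$. Choose $f\in SM_\ell$ with $\int fS\nu=a_\ell^0(\mu,\nu)$ for all $\nu$, so that $\|f\|\lesssim\|A_\ell^0\mu\|_\ell$. Let $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta\phi=f$, and let $w\in V_\ell$ be its nodal interpolant. By \eqref{HM2} and integration by parts,
\[
 a_\ell^0(w-\mu,\nu)=\sum_T\int_{\partial T}(\nu-\bar\nu)\nabla(w-\phi)\cdot\nn+\int_\Omega f(\bar\nu-S\nu)\lesssim h_\ell\|f\|\,|\nu|_1 .
\]
Hence $|\mu-w|_1\lesssim h_\ell\|f\|$. Applying \eqref{EQ:avg} to $\mu-w$ gives \eqref{EQ:P0}.

For \eqref{EQ:P3}, let $T\in\mesh_{\ell-1}$ have the children $T_1,\dots,T_4$, with $T_4$ in the middle. The four values $\kappa_{T_i}$ differ by at most $2\omega_{T_4}$, and $\Phi(\kappa_T)=\frac14\sum\Phi(\kappa_{T_i})$. Taylor's formula gives $|\kappa_T-\frac14\sum\kappa_{T_i}|\lesssim\omega_{T_4}^2$. The claim follows because $\nabla v$ is constant on $T$ and, by \eqref{HM2}, the local forms for the Laplacian are exact on affine functions.
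\end{proof}

\subsection{A Carleson estimate}
For a piecewise constant function $\phi$ on $\mesh_\ell$, put
\[
 \mathcal N_\ell(\phi)^2=\sum_{T\in\mesh_\ell}|T|\max_{T'\sim T}\bigl|\phi|_T-\phi|_{T'}\bigr|^2 .
\]
If $\phi_i$ is piecewise constant on $\mesh_i$ with $i\le\ell$, only cells along the edges of $\mesh_i$ contribute. So $\mathcal N_\ell(\phi_i)^2\lesssim2^{i-\ell}\|\phi_i\|^2$, and Young's inequality for sequences gives
\begin{equation}\label{EQ:LP}
 \sum_\ell\mathcal N_\ell\Bigl(\sum_{i\le\ell}\phi_i\Bigr)^2\lesssim\sum_i\|\phi_i\|^2 .
\end{equation}

\begin{lemma}\label{LEM:carl}
On all levels $\ell\ge j$ we have $\omega_T\lesssim\Theta_j$. For any $v_\ell\in V_\ell$, $j\le\ell\le L$,
\[
 \mathcal W:=\sum_{\ell=j+1}^L\bigl(|v_\ell|_{\omega,\ell}^2+|v_{\ell-1}|_{\omega,\ell}^2\bigr)\lesssim\Theta_j^2\Bigl(\|\nabla v_L\|^2+\sum_{\ell=j+1}^Lh_\ell^{-2}\|v_\ell-v_{\ell-1}\|^2\Bigr).
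\]
\end{lemma}
\begin{proof}
Let $T_0$ be a cell of level at least $j$. Let $\phi$ equal $\Phi(\kappa)-\av_{\widetilde T_0}\Phi(\kappa)$ on $\widetilde T_0$ and vanish elsewhere. Apply \eqref{EQ:LP} to the martingale differences of $\phi$ with respect to the meshes. They are orthogonal, so
\[
 \sum_{T\subset T_0}|T|\,\omega_T^2\lesssim\|\phi\|^2\lesssim\Theta_j^2|T_0|,
\]
where the sum includes $T_0$ and all its descendants. This gives the first claim. By the dyadic Carleson embedding theorem (cf.\ \cite[Ch.~II]{St}), this packing condition implies
\[
 \sum_{\ell\ge j}\sum_{T\in\mesh_\ell}|T|\,\omega_T^2\,(\av_T|F|)^2\lesssim\Theta_j^2\|F\|^2\qquad\forall F\in L^2(\Omega).
\]
If $w$ is affine on $T\in\mesh_\ell$, the inverse inequality and the $L^1$ Poincar\'e inequality give
\[
 |\nabla w|\lesssim h_\ell^{-1}\av_T|w-v_L|+\av_T|\nabla v_L| .
\]
Use this for $w=v_\ell$ and $w=v_{\ell-1}$. The second term is handled by the embedding with $F=|\nabla v_L|$. For the first, use $\omega_T\lesssim\Theta_j$, the bound $h_\ell^{-1}\|w-v_L\|\le\sum_{i\ge\ell}2^{\ell-i}h_i^{-1}\|v_i-v_{i-1}\|$, and Young's inequality.
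\end{proof}

\subsection{Proof of Theorem~\ref{TH:pos}}
\emph{The largest eigenvalue.} Let $x_\ell\in M_\ell$, $j\le\ell\le L$, be arbitrary. All sums below run over $j<\ell\le L$. Put
\[
 \mathcal G=\|x_j\|_a^2+\sum\|x_\ell-K_\ell I_\ell x_{\ell-1}\|_*^2 .
\]
We show that $\|x_L\|_a^2\lesssim\mathcal G$. By Lemma~\ref{LEM:var}, this gives $\lambda_{\max}(B_LA_L)\lesssim\max\{1,\lambda_{\max}(B_jA_j)\}$. Define
\begin{gather*}
 v_\ell=\mathcal E_\ell x_\ell,\qquad d_\ell=x_\ell-K_\ell v_{\ell-1},\qquad\xi_\ell=h_\ell^{-1}\|x_\ell-v_\ell\|_\ell,\qquad\varrho_\ell=h_\ell\|A_\ell x_\ell\|_\ell,\\
 \diss=\sum\diss_\ell(v_{\ell-1}),\qquad\mathcal R=\sum\bigl(\|d_\ell\|_*^2+\varrho_\ell^2+\xi_\ell^2\bigr),
\end{gather*}
and let $\mathcal W$ be as in Lemma~\ref{LEM:carl}. From \eqref{IAp} with \eqref{EQ:S1}, from \eqref{EQ:S3}, and from \eqref{EQ:P1}, respectively,
\begin{align*}
 \|d_\ell\|_*&\le\|x_\ell-K_\ell I_\ell x_{\ell-1}\|_*+Cm^{-1/2}\xi_{\ell-1},\\
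 \varrho_\ell^2&\lesssim m^{-1}\diss_\ell(v_{\ell-1})+\|d_\ell\|_*^2,\\
 \xi_\ell&\lesssim\varrho_\ell+|v_\ell|_{\omega,\ell}+\Theta_j\xi_\ell .
\end{align*}
By \eqref{EQ:avg}, $\xi_j+\|v_j\|_a\lesssim\|x_j\|_a$. For $m$ large and $\Theta_j$ small, summation and absorption give
\begin{equation}\label{EQ:R}
 \mathcal R\lesssim\mathcal G+m^{-1}\diss+\mathcal W .
\end{equation}
Next, $a_\ell(K_\ell v_{\ell-1},d_\ell)\le\diss_\ell(v_{\ell-1})^{1/2}\|d_\ell\|_*$ by the Cauchy--Schwarz inequality. Therefore
\[
 \|x_\ell\|_{a_\ell}^2\le\|v_{\ell-1}\|_{a_\ell}^2-\tfrac12\diss_\ell(v_{\ell-1})+3\|d_\ell\|_*^2 .
\]
Also, $|a_\ell(x_\ell,x_\ell-v_\ell)|\le\varrho_\ell\xi_\ell$, so $\|v_\ell\|_{a_\ell}^2\le\|x_\ell\|_{a_\ell}^2+C(\varrho_\ell^2+\xi_\ell^2)$. Combine these two inequalities with \eqref{EQ:P3} and sum over $\ell$. The energies telescope, and we find $\|v_L\|_a^2+\diss\lesssim\mathcal G+\mathcal R+\mathcal W$. Together with \eqref{EQ:R}, for $m\ge m_\circ$ this gives
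\begin{equation}\label{EQ:tot}
 \|v_L\|_a^2+\diss+\mathcal R\lesssim\mathcal G+\mathcal W .
\end{equation}
Finally, $v_\ell-v_{\ell-1}=(v_\ell-x_\ell)+d_\ell-(1-K_\ell)v_{\ell-1}$. So \eqref{EQ:S2} yields $\sum h_\ell^{-2}\|v_\ell-v_{\ell-1}\|^2\lesssim m(\mathcal R+\diss)$. By Lemma~\ref{LEM:carl} and \eqref{EQ:tot},
\[
 \mathcal W\lesssim m\Theta_j^2(\mathcal G+\mathcal W).
\]
If $c_\circ$ is small, then $\mathcal W\lesssim\mathcal G$, and $\|x_L\|_a^2\lesssim\|v_L\|_a^2+\xi_L^2\lesssim\mathcal G$.

\emph{The smallest eigenvalue.} Given $x_L\in M_L$, put $v_L=\mathcal E_Lx_L$. For $\ell<L$, let $x_\ell=v_\ell$ be the Ritz projection of $v_L$ onto $V_\ell$ for the Laplacian. Sums now run over $1\le\ell\le L$. Orthogonality and the Aubin--Nitsche estimate give
\[
 \|\nabla v_0\|^2+\sum\bigl(\|\nabla(v_\ell-v_{\ell-1})\|^2+h_\ell^{-2}\|v_\ell-v_{\ell-1}\|^2\bigr)\lesssim\|x_L\|_a^2 .
\]
By Lemma~\ref{LEM:smooth},
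\[
 \|x_\ell-K_\ell v_{\ell-1}\|_*^2\lesssim h_\ell^{-2}\|x_\ell-v_{\ell-1}\|_\ell^2+mh_\ell^2\|A_\ell v_{\ell-1}\|_\ell^2 .
\]
By \eqref{EQ:P2} and \eqref{HM2}, $h_\ell\|A_\ell v_{\ell-1}\|_\ell\lesssim\mathcal N_\ell(\nabla v_{\ell-1})+|v_{\ell-1}|_{\omega,\ell}$. We sum the squares using \eqref{EQ:LP} and Lemma~\ref{LEM:carl} with $\Theta_0\lesssim1$. Then \eqref{EQ:avg} and \eqref{EQ:var}, started at level $0$, give $\langle B_L^{-1}x_L,x_L\rangle_L\lesssim m\|x_L\|_a^2$. Hence $\lambda_{\min}(B_LA_L)\gtrsim1/m$.

If $\kappa\in C(\overline\Omega)$, then $\Theta_j\to0$, which gives the last assertion. \qed

\section{Verification of the assumptions}\label{SEC:ver}

\subsection{Local forms}
Given polynomial spaces $V_T$ and $\boldsymbol W_T$, define $\GG_T(v,\mu)\in\boldsymbol W_T$ by
\[
 \int_T\GG_T(v,\mu)\cdot\qq=\int_{\partial T}\mu\,\qq\cdot\nn-\int_Tv\,\nabla\cdot\qq\qquad\forall\qq\in\boldsymbol W_T .
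\]
The condensed forms of the usual methods can be written as
\[
 a_T(\mu,\mu)=\min_{v\in V_T}\bigl\{\|\GG_T(v,\mu)\|_T^2+\mathsf s_T(v,\mu)\bigr\},
\]
with a quadratic stabilization $\mathsf s_T$; see \cite{CGL,DD,DDKMR}. We consider HHO with $p\ge0$ and its standard stabilization. We also consider RT-H with $p\ge0$ and BDM-H with $p\ge1$, where $\mathsf s_T=0$, and HDG with $p\ge1$ and $\mathsf s_T=h_\ell^{-1}\|v-\mu\|_{\partial T}^2$. For $p=0$, the RT-H form is that of the Crouzeix--Raviart element.

In each case, $a_T$ is invariant under similarities and its kernel consists of the constants. This gives \eqref{HM1}. For affine $w$, the pair of its cell and edge projections has discrete gradient $\nabla w$ and zero stabilization. Its uncondensed product with any $(v,\mu)$ is $\int_{\partial T}\mu\nabla w\cdot\nn$, independently of $v$. This gives \eqref{HM2}.

The coefficient can enter in any of the following ways.
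\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Averaging: $a_T^\kappa=\kappa_Ta_T$ with $\inf_T\kappa\le\kappa_T\le\av_T\kappa$. This includes the arithmetic, geometric and harmonic means.
\item Exact integration in primal form: replace $\|\GG_T\|_T^2$ by $\int_T\kappa|\GG_T|^2$.
\item Exact integration in mixed form: replace $\|\GG_T\|_T^2$ by
\[
 \max_{\qq\in\boldsymbol W_T}\int_T\bigl(2\GG_T\cdot\qq-\kappa^{-1}|\qq|^2\bigr).
\]
\end{enumerate}
In (b) and (c), $\mathsf s_T$ is multiplied by $\av_T\kappa$. For (a), \eqref{HM3} and \eqref{HM4} are immediate. The forms in (b) and (c) are increasing and homogeneous of degree one in $\kappa$, which gives \eqref{HM3}. For them, \eqref{HM4} follows from the equivalence of norms on $\boldsymbol W_T$:
\[
 \int_T\kappa|\qq|^2\lesssim(\av_T\kappa)\|\qq\|_T^2,\qquad
 \int_T\kappa^{-1}|\qq|^2\ge\frac{(\int_T|\qq|)^2}{\int_T\kappa}\gtrsim\frac{\|\qq\|_T^2}{\av_T\kappa}.
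\]

\subsection{Injection operators}
For $p\ge1$, the three HHO injections of \cite[Sect.~7]{DDKMR} satisfy \eqref{IAp}. Splitting $\mu$ by \eqref{EQ:avg} shows that \eqref{IAp} implies \eqref{IA}, with a different constant.

For any $p\ge0$, suppose that the value of $I_\ell\mu$ on an interior edge depends only on the values of $\mu$ on the boundaries of the coarse cells containing that edge. Suppose also that this local map is uniformly $L^2$-bounded and preserves constants. Subtracting the value of $\bar\mu$ on a coarse cell then gives \eqref{IA}. For boundary edges one uses that $|\bar\mu|\lesssim|\mu|_T$ on a cell $T$ with an edge on $\partial\Omega$. This covers the lowest order case, coefficient-dependent local solvers, and the coefficient-weighted averages of \cite{DHM}. Wider stencils of bounded size are treated in the same way.

\subsection{Smoothers}
Use $L^2$-orthogonal bases on the edges. Write the stiffness matrix as $\mathsf A=\mathsf D+\mathsf L+\mathsf L^{\mathsf T}$, where $\mathsf D$ is its diagonal or edge-block diagonal and $\mathsf L$ is the part below it. If $\mu$ is supported on one edge of $T$, then $|\mu|_T^2\simeq h_\ell^{-1}\|\mu\|_{\partial T}^2$. Hence the quadratic form of $\mathsf D$ lies between multiples of $h_\ell^{-2}\|\mu\|_{\ell,\kappa}^2$ and $h_\ell^{-2}\|\mu\|_\ell^2$. Sparsity gives $\mathsf A\lesssim\mathsf D$ and $\|\mathsf D^{-1/2}\mathsf L\mathsf D^{-1/2}\|\lesssim1$. So suitably damped Richardson and Jacobi iterations satisfy \eqref{SM}.

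For a symmetric Gauss--Seidel sweep in any order, the inverse of the smoother is
\[
 \mathsf M=(\mathsf D+\mathsf L)\mathsf D^{-1}(\mathsf D+\mathsf L^{\mathsf T})=\mathsf A+\mathsf L\mathsf D^{-1}\mathsf L^{\mathsf T}.
\]
Thus $\mathsf A\le\mathsf M\lesssim\mathsf D$. Moreover, $\|x\|_{\mathsf D}^2\le2x^{\mathsf T}(\mathsf D+\mathsf L^{\mathsf T})x\le2\|x\|_{\mathsf D}\|x\|_{\mathsf M}$, so $\mathsf D\le4\mathsf M$. This gives \eqref{SM}, with $C_0$ depending only on $p$.

\section{Conclusions}
Homogeneous V-cycles, standard or variable, admit no general bound in terms of the contrast alone, even up to logarithmic factors. The obstruction lies in the algorithm: by \eqref{HM3}, any uniform preconditioner for the hybrid Laplacian is also uniform for our coefficients. On the other hand, $H^{1+\alpha}$ regularity is more than the standard V-cycle needs, since continuity of the coefficient suffices in the setting of Theorem~\ref{TH:pos}.

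Both results are proved in two dimensions on uniform meshes. The constants $\Lambda$ and $m_*$ are very large, so Theorem~\ref{TH:neg} is an asymptotic statement and does not predict iteration counts on meshes of practical size. It does not cover the standard V-cycle with fewer than $m_*$ steps, and Theorem~\ref{TH:pos} does not cover the variable V-cycle.

\end{document}
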